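# Minimax Rates for Convex Finite-Sum Optimization with Byzantine Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a smooth convex finite sum held by $n$ workers, an $\alpha$-fraction of which are Byzantine. For robust SVRG, Bulusu, Li and Varshney bound the cost of the attack by $\tilde O(\alpha^2/\gamma^2)$ iterations at accuracy $\gamma$, which is also the optimal cost for SGD. We reduce this term to $\tilde O(\alpha\sqrt m/\gamma)$, using one full gradient per $m$ iterations on average. The sample functions need not be smooth or convex, and every $\alpha<1/2$ is allowed. We also prove a matching lower bound. Together, these results determine the minimax error for every budget of gradient evaluations, up to logarithmic factors.**

***Index Terms*—Byzantine workers, Finite-sum optimization, Variance reduction, Multilevel Monte Carlo, Oracle complexity**

## I. Introduction

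When a training set is spread over many workers, a central node must rely on gradients that it cannot recompute. A Byzantine worker can exploit this by adding a bias small enough to pass for sampling noise. For stochastic convex optimization, the price is known: accuracy $\gamma$ costs an additional $\tilde\Theta(\alpha^2/\gamma^2)$ stochastic gradients per worker [2].

A finite sum offers one more resource, since a worker can occasionally compute its full local gradient. The stochastic variance reduced gradient (SVRG) method [3] does so once per epoch. Bulusu, Li and Varshney [1] gave a robust version of SVRG for convex objectives, with the iteration bound
$$\tilde O\Big(\frac1\gamma+\frac1{n\gamma^2}+\frac{\alpha^2}{\gamma^2}\Big).$$
This equals the bound for stochastic gradient descent (SGD) in [2], so it shows no gain from the full gradients. We determine how large the gain can be.

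**Related Work:** Alistarh, Allen-Zhu and Li [2] remove workers on the basis of cumulative statistics. We use this principle and their majority test, with a different statistic. Robust versions of SAGA [4], MARINA [5] and loopless SVRG [6] obtain fast rates from Lipschitz conditions on the sample gradients. Neither [1] nor this paper assumes such conditions. The accelerated methods of [7], [8] use stochastic or exact gradient oracles and do not exploit a finite sum. Heterogeneous data are known to cause an error floor [9].

The closest algorithm is that of Dorfman, Yehya and Levy [10], who introduced multilevel Monte Carlo to Byzantine learning. They draw the level before the workers report, and their Byzantine error term decays as $T^{-1/2}$. We use a randomized telescoping sum of the type in [11] and reveal its length one level at a time. Random checks of reported gradients appear in [12], [13], where another worker repeats the computation on the same data. Our workers share no data. Controlling cumulative aggregation error is related to online robust mean estimation [14]. Our outer iteration is Lan's [15], and our hard function builds on Nemirovski's [16].

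**Contributions:** In the setting of [1], with epoch length $m$, we obtain the iteration bound
$$\tilde O\Big(m+\frac1{\sqrt\gamma}+\frac1{n\gamma^2}+\frac{\alpha\sqrt m}{\gamma}\Big).$$
The method of [1] runs at least $m$ iterations, and $2\alpha\sqrt m/\gamma\le m+\alpha^2/\gamma^2$. Hence the new bound is never worse, up to logarithms. For given $m$, the error due to the attack decays as $1/T$ instead of $1/\sqrt T$.

We then charge $M$ evaluations for a full gradient over $M$ samples and determine the minimax error, including the effect of heterogeneity. After $S$ passes over the data, the Byzantine fraction acts on the sampling noise as if it were $\alpha/\sqrt S$.

For example, take constant $\alpha$, $M=\gamma^{-3/2}$ and $n\ge\gamma^{-1/4}$. The bounds of [1], [2], their accelerated versions, and accelerated full-gradient descent all give order $\gamma^{-2}$ evaluations per worker. The optimal number is $\tilde\Theta(\gamma^{-7/4})$.

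## II. System Model

A central node communicates synchronously with $n$ workers. The workers in an unknown fixed set $\mathcal G$ are honest. At most $\alpha n$ workers are Byzantine, where $\alpha<1/2$ and $\alpha n$ is a positive integer. They may collude and send arbitrary vectors. They know all the data and everything that has happened so far, including the current honest reports. They cannot predict future random choices.

**Problem Formulation:** Worker $i$ holds differentiable sample functions $f_i(\cdot,\xi)$, $\xi\in[M]$. The goal is
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\qquad f_i(x)=\frac1M\sum_{\xi=1}^Mf_i(x,\xi).\tag{1}$$
The parameters $\alpha$, $L,\mu,K>0$ and $H\ge0$ are known, and we assume the following.

- **(A1)** $f$ is convex and $L$-smooth, and has a minimizer $x^*$ with $\|x_0-x^*\|\le\mu$.
- **(A2)** $\|\nabla f_i(x,\xi)-\nabla f_i(x)\|\le K$ for all $i,\xi,x$.
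- **(A3)** $\|\nabla f_i(x)-\nabla f(x)\|\le H$ for all $i,x$.

By (1) and (A3),
$$\Big\|\sum_{i\in\mathcal G}(\nabla f_i(x)-\nabla f(x))\Big\|\le\alpha nH.\tag{2}$$
Beyond (2), the upper bounds use (A2) and (A3) only for honest workers. They therefore also hold when $f$ is the honest average.

The proof in [1] treats honest gradients as unbiased for $\nabla f$, which is the case $H=0$. Its noise bound is stated for the SVRG-corrected gradient. That form is covered by subtracting $\langle\nabla f_i(x_0,\xi)-\nabla f_i(x_0),x\rangle$ from $f_i(x,\xi)$. This costs one initial full gradient and a factor of two in evaluations.

Throughout, $C$ denotes an absolute constant. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors that do not depend on $d$.

## III. Byzantine Variance Reduction with Random Anchors

Fix a confidence level $\delta\in(0,1)$, a number of steps $N$, an epoch length $m=2^p\ge2$, and a number $R$ such that
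$$R\ge\log(8nN^2/\delta),\qquad N\ge mR.\tag{3}$$
In particular $p\le R$.

**Reports:** At step $t$, the central node broadcasts $x_t$ and requests reports at levels $\ell=0,1,\dots,p$. After receiving a level $\ell<p$, it tosses a fair coin and continues only on heads. The last level $\lambda_t$ thus satisfies $\Pr(\lambda_t\ge\ell)=2^{-\ell}$.

An honest report at level $\ell<p$ is the mean of $2^\ell$ sample gradients at $x_t$, with fresh independent uniform indices. At level $p$ there are two options. Under the *full option*, the report is $\nabla f_i(x_t)$. Under the *sampled option*, it is a mean of $m$ fresh sample gradients.

Let $r_\ell=H+K\sqrt{2R/2^\ell}$, except that $r_p=H$ under the full option. A report is *central* if more than $n/2$ reports of its level lie within $2r_\ell$ of it. The node *cleans* a level by replacing each non-central report with the first central one, or with zero if there is none.

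For $\ell<p$, let $u_{i,\ell}$ be the cleaned report of worker $i$. The *anchor* $a_t$ is the mean of all $n$ cleaned reports at level $p$, and we set $u_{i,p}=a_t$ for every $i$. Define
$$\zeta_{i,t}=u_{i,0}+\sum_{\ell=1}^{\lambda_t}2^\ell(u_{i,\ell}-u_{i,\ell-1})=2^{\lambda_t}u_{i,\lambda_t}-\sum_{\ell<\lambda_t}2^\ell u_{i,\ell}.\tag{4}$$
Each report is fixed before the next coin is tossed. As a result, (4) is unbiased for the anchor even when worker $i$ is Byzantine. The attackers can still inflate the variance, and the following rule limits this.

**Updating the set $\mathcal G_t$:** Let $\mathcal G_t$ be the set of workers trusted at step $t$. Let $g_t$ and $g_t^0$ be the means of $\zeta_{i,t}$ and $u_{i,0}$ over $i\in\mathcal G_t$, or zero if the set is empty. Each trusted worker's score is updated by
$$\Xi_i\leftarrow\Xi_i+\langle\zeta_{i,t}-g_t,\;g_t-g_t^0\rangle,\qquad\mathcal G_{t+1}=\{i\in\mathcal G_t:\Xi_i\le\tau_\Xi\}.\tag{5}$$
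Removed workers still take part in cleaning and in the anchor.

Put $\kappa=4\alpha H$ under the full option, and $\kappa=4\alpha H+K\sqrt{2R/m}\,(3\alpha+n^{-1/2})$ under the sampled option. For a sufficiently large absolute constant $A$, set
$$V=K\sqrt{\frac{NR}n}+\alpha KR\sqrt m+\kappa\sqrt{mN},\qquad\tau_\Xi=\frac{AV^2}\alpha,\qquad\eta=\min\Big\{\frac1{4L},\frac\mu{NV}\Big\}.$$

**Algorithm 1** Accelerated Byzantine Descent with Random Anchors

1. Set $z_0=v_0=x_0$, $\mathcal G_1=[n]$, and $\Xi_i=0$ for all $i$.
2. For $t=1,\dots,N$, with $\theta_t=2/(t+1)$:
   - Broadcast $x_t=(1-\theta_t)z_{t-1}+\theta_tv_{t-1}$.
   - Collect and clean levels $0,\dots,\lambda_t$, one at a time.
   - Compute $g_t$ and $g_t^0$, and apply (5).
   - Let $v_t$ be the projection of $v_{t-1}-\eta tg_t$ onto $\{x:\|x-x_0\|\le\mu\}$.
   - Set $z_t=(1-\theta_t)z_{t-1}+\theta_tv_t$.
3. Output $z_N$.

Write $\nabla_t=\nabla f(x_t)$ and $e_t=g_t-\nabla_t$. Convergence depends on the two error terms
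$$\epsilon_1=\sum_{t=1}^Nt\langle e_t,x^*-v_{t-1}\rangle,\qquad\epsilon_2=\sum_{t=1}^N\|e_t\|^2.$$

**Lemma III.1.** *With probability at least $1-\delta$, each level $\ell$ is requested at most $3N2^{-\ell}$ times, and*
$$\epsilon_1\le C\mu N(V\sqrt R+N\kappa),\qquad\epsilon_2\le CV^2.$$

When $\kappa=0$, the attackers thus add only $\tilde O(\alpha^2K^2m)$ to the squared error over the entire run.

*Proof.* We use Pinelis' inequality [17]: if $Y_1,\dots,Y_b$ are independent centered Euclidean vectors of norm at most $K$, then
$$\Pr\Big(\Big\|\sum_jY_j\Big\|>K\sqrt{2bu}\Big)\le2e^{-u}.\tag{6}$$

*Step 1: unbiasedness.* A level is requested only if all earlier coins of that step were heads. We may therefore generate all reports of step $t$ in advance, as they would be sent if every coin were heads. This defines $a_t$ even when it is not requested.

Let $\mathcal H_t$ be generated by the past, these reports, and their sample indices. Then $\lambda_t$ is independent of $\mathcal H_t$, and (4) telescopes in expectation:
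$$\mathbb E[\zeta_{i,t}\mid\mathcal H_t]=a_t\qquad\text{for every }i\in[n].\tag{7}$$

*Step 2: bounds for one step.* A sampling error is a vector $\nabla f_i(x_t,\xi)-\nabla f_i(x_t)$. Let $\mathcal C_t\in\mathcal H_t$ be the event that, at every sampled level $\ell$,

- the sum of each honest worker's errors has norm at most $K\sqrt{2R2^\ell}$, and
- the sum of all honest errors has norm at most $K\sqrt{2Rn2^\ell}$.

By (6), all $\mathcal C_t$ hold except with probability $4nN^2e^{-R}$.

On $\mathcal C_t$, honest reports lie within $r_\ell$ of $\nabla_t$, so they are central. Every central report lies within $2r_\ell$ of an honest one, hence within $3r_\ell$ of $\nabla_t$. Put $d_{i,t}=\zeta_{i,t}-\nabla_t$. From (2) and (4), whose coefficients sum to one,
$$\|a_t-\nabla_t\|\le\kappa,\qquad\|d_{i,t}\|\le3\sum_{\ell\le p}2^\ell r_\ell\le B:=15(mH+K\sqrt{mR}).\tag{8}$$
By (3), $\alpha B\sqrt R\le15V$.

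Let $I_t$ be the indicator of $\lambda_t=p$. For honest $i$, on $\mathcal C_t$,
$$d_{i,t}=\nu_{i,t}+(1-mI_t)(\nabla f_i(x_t)-\nabla_t)+mI_t(a_t-\nabla_t).$$
Here $\nu_{i,t}$ is a sum of $b_t=\sum_{\ell\le\min(\lambda_t,p-1)}2^\ell<m$ sampling errors, with signs determined by $\lambda_t$. Suppose that $\mathcal S=\mathcal G$, or that $\mathcal S\subseteq\mathcal G$ and $|\mathcal S|\le\alpha n$. Then (2), (A3) and (8) give
$$\Big\|\sum_{i\in\mathcal S}d_{i,t}\Big\|\le\Big\|\sum_{i\in\mathcal S}\nu_{i,t}\Big\|+n\kappa(1+2mI_t).\tag{9}$$

Call step $t$ *regular* if $\mathcal C_1,\dots,\mathcal C_t$ hold and $|\mathcal G\setminus\mathcal G_t|<\alpha n/2$. This event belongs to $\mathcal H_t$, and it implies that all earlier steps are regular.

At a regular step, $|\mathcal G\cap\mathcal G_t|\ge n/4$, and $\mathcal G_t$ differs from $\mathcal G$ in at most $2\alpha n$ workers. Also $\|\sum_{i\in\mathcal G}\nu_{i,t}\|\le4K\sqrt{Rnm}$. Hence, for every value of $\lambda_t$,
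$$\|e_t\|\le16K\sqrt{Rm/n}+12m\kappa+8\alpha B\le140V/\sqrt R.\tag{10}$$
The same bound holds for $e_t^0=g_t^0-\nabla_t$, which is the value of $e_t$ when $\lambda_t=0$. A regular step therefore raises a score by at most $C_1V^2/\alpha$. Here and in Steps 3–5, $C_1$ is one sufficiently large absolute constant that does not depend on $A$.

*Step 3: honest sums over the run.* Since $N2^{-\ell}\ge R$, Chernoff's bound gives the claimed level counts except with probability $pe^{-R}$. These counts imply $\sum_tb_t\le3Np$ and $\sum_tI_t\le3N/m$.

Fix deterministic sets $\mathcal S_t\subseteq\mathcal G$ of size at most $s$, and let $X_t=\sum_{i\in\mathcal S_t}\nu_{i,t}$. Condition on the earlier steps and on $\lambda_t$. Integrating (6) gives $\mathbb E\exp(\|X_t\|^2/(4sb_tK^2))\le3$. By Jensen's inequality,
$$\mathbb E\exp\big(\|X_t\|^2/(4smK^2)\big)\le3^{b_t/m}.$$
Iterating this bound and applying Markov's inequality, we obtain, except with probability $e^{-u}$,
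$$\sum_t\|X_t\|^2\le4sK^2\Big(\log3\sum_tb_t+mu\Big).$$

Apply this to $\mathcal S_t=\mathcal G$ with $s=n$ and $u=R$. Apply it also, with $s=\alpha n$ and $u=2\alpha nR$, to every *interval family*. By this we mean a sequence $(\mathcal S_t)$ that involves at most $\alpha n$ honest workers in total, each present during one interval of steps. There are at most $(nN^2+1)^{\alpha n}\le e^{\alpha nR}$ interval families.

Together with (9), and at an additional failure probability of $2e^{-R}$, all these sequences satisfy
$$\Big(\sum_{t=1}^N\Big\|\sum_{i\in\mathcal S_t}d_{i,t}\Big\|^2\Big)^{1/2}\le C_1nV.\tag{11}$$

*Step 4: the scores.* Let $Q_t=\sum_{s\le t}\|e_s\|^2$. Let $D_i(t)$ be the sum of $\langle\zeta_{i,s}-g_s,e_s^0\rangle$ over the regular steps $s\le t$ with $i\in\mathcal G_s$. After a regular step $t$, the score of worker $i$ is
$$\Xi_i(t)=\sum_{s\le t:\,i\in\mathcal G_s}\langle d_{i,s}-e_s,e_s\rangle-D_i(t).\tag{12}$$

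Set $\beta=10^{-6}\alpha R/V^2$. For a term of $D_i$, let $Y=\pm\beta\langle\zeta_{i,s}-g_s,e_s^0\rangle$. By (7), $\mathbb E[Y\mid\mathcal H_s]=0$. By (8) and (10), $|Y|\le y:=2\beta B\|e_s^0\|$ and $8y^2\le1$. With conditional probability at least $1/2$ we have $e_s=e_s^0$. The Cauchy–Schwarz inequality and Hoeffding's lemma then give
$$\mathbb E\big[e^{Y-16\beta^2B^2\|e_s\|^2}\mid\mathcal H_s\big]\le e^{y^2}\Big(\frac{1+e^{-8y^2}}2\Big)^{1/2}\le1.$$
Apply the maximal inequality for nonnegative supermartingales. Except with probability $2ne^{-R}$, for all $i$ and $t$,
$$|D_i(t)|\le16\beta B^2Q_t+\frac R\beta\le\frac{Q_t/32+C_1V^2}\alpha.\tag{13}$$

*Step 5: every step is regular.* Assume all the events above. The first step is regular. Suppose that step $t$ is regular.

Since $\sum_{i\in\mathcal G_s}(d_{i,s}-e_s)=0$, summing (12) over the Byzantine workers gives
$$\begin{aligned}\sum_{i\notin\mathcal G}\big(\Xi_i(t)+D_i(t)\big)&=\sum_{s\le t}\Big(|\mathcal G\cap\mathcal G_s|\,\|e_s\|^2-\Big\langle\sum_{i\in\mathcal G\cap\mathcal G_s}d_{i,s},e_s\Big\rangle\Big)\\&\ge\frac n4Q_t-2C_1nV\sqrt{Q_t}.\end{aligned}$$
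Here we applied (11) to $\mathcal G$ and to the interval family $(\mathcal G\setminus\mathcal G_s)_{s\le t}$.

Scores are frozen on removal, so each is at most $(A+C_1)V^2/\alpha$. By (13), the left side is at most $n((A+2C_1)V^2+Q_t/32)$. Using $2C_1V\sqrt{Q_t}\le Q_t/32+32C_1^2V^2$, we get, for large $A$,
$$Q_t\le6AV^2.\tag{14}$$

If step $t+1$ is not regular, choose a set $\mathcal S$ of $\lceil\alpha n/2\rceil$ removed honest workers. Each has score above $\tau_\Xi$, and $(\mathcal S\cap\mathcal G_s)_{s\le t}$ is an interval family. By (11)–(13),
$$|\mathcal S|\frac{AV^2}\alpha<C_1nV\sqrt{Q_t}+|\mathcal S|\,\frac{Q_t/32+C_1V^2}\alpha.$$
With (14), this gives $A<2C_1\sqrt{6A}+3A/16+C_1$, which is false for large $A$. By induction all steps are regular, and $\epsilon_2\le6AV^2$.

*Step 6: the term $\epsilon_1$.* Split $e_t=(a_t-\nabla_t)+(g_t-a_t)$. By (8), the first part contributes at most $2\mu\kappa N^2$.

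For the second part, let $Y_t=t\langle g_t-a_t,x^*-v_{t-1}\rangle/(2\mu N)$ at regular steps, and $Y_t=0$ otherwise. Then $\mathbb E[Y_t\mid\mathcal H_t]=0$. At regular steps, $|Y_t|\le\|e_t\|+\kappa\le141V/\sqrt R$.

Put $\beta'=\sqrt R/(282V)$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $\mathbb E\exp(\beta'\sum_tY_t-\beta'^2\sum_tY_t^2)\le1$. So, except with additional probability $e^{-R}$,
$$\sum_tY_t\le\beta'(2\epsilon_2+2N\kappa^2)+R/\beta'\le CV\sqrt R.$$
The failure probabilities total at most $8nN^2e^{-R}\le\delta$. □

**Theorem III.2.** *Assume (A1)–(A3) and (3). Against any attack, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$f(z_N)-f(x^*)\le C\Big(\frac{L\mu^2}{N^2}+\frac{K\mu R}{\sqrt{nN}}+\frac{\alpha K\mu R^{3/2}\sqrt m}N+\mu\kappa\Big).\tag{15}$$
*On the same event, each worker computes at most $3N/m$ reports at level $p$ and at most $3N\log_2m$ other sample gradients. In particular, under the full option, error $\gamma+C\alpha H\mu$ is reached with*
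$$N=\tilde O\Big(m+\sqrt{\frac{L\mu^2}\gamma}+\frac{K^2\mu^2}{n\gamma^2}+\frac{\alpha K\mu\sqrt m}\gamma\Big).$$

*Proof.* Let $\Phi_t=\frac{t(t+1)}2(f(z_t)-f(x^*))$. Since $z_t-x_t=\theta_t(v_t-v_{t-1})$, smoothness and convexity give
$$\Phi_t\le\Phi_{t-1}+t\langle\nabla_t,v_t-x^*\rangle+L\|v_t-v_{t-1}\|^2.$$
The projection satisfies
$$2\eta t\langle g_t,v_t-x^*\rangle\le\|v_{t-1}-x^*\|^2-\|v_t-x^*\|^2-\|v_t-v_{t-1}\|^2.$$
Substitute $\nabla_t=g_t-e_t$, and use $L\le1/(4\eta)$ together with
$$-t\langle e_t,v_t-v_{t-1}\rangle\le\eta t^2\|e_t\|^2+\|v_t-v_{t-1}\|^2/(4\eta).$$
Summing over $t$ gives
$$\Phi_N\le\frac{\mu^2}{2\eta}+\eta N^2\epsilon_2+\epsilon_1.\tag{16}$$
By Lemma III.1 and the choice of $\eta$, the error is at most $C(L\mu^2/N^2+\mu V\sqrt R/N+\mu\kappa)$. Since $mR\le N$, this implies (15). The costs follow from the level counts. □

Now give each worker a budget of $T$ sample-gradient evaluations, with a full gradient costing $M$. Let $S=\lceil T/M\rceil$, and define
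$$\mathcal E=\frac{L\mu^2}{T^2}+\min\Big\{\frac{L\mu^2}{S^2},\;\frac{K\mu}{\sqrt T}\Big(\frac1{\sqrt n}+\frac\alpha{\sqrt S}\Big)\Big\}+\min\{\alpha H\mu,L\mu^2\}.\tag{17}$$

**Corollary III.3.** *For every $T\ge1$, error $\tilde O(\mathcal E)$ is achievable with probability at least $1-\delta$.*

*Proof.* Let $R=\lceil\log(8nT^2/\delta)\rceil$ and $N=\lfloor T/(6R)\rfloor$. The point $x_0$ has error at most $L\mu^2/2$. There are three cases.

- If $N\ge2MR$, use the full option with a power of two $m\in[\max(2,M),2M]$.
- If $2R\le N<2MR$, use the sampled option with the largest power of two $m\le N/R$. Here $S=\tilde O(1)$.
- If $N<2R$, output $x_0$. Here $T=\tilde O(1)$.

On the event of Theorem III.2, the cost is at most $3N(p+1)\le T$. We halt if the budget runs out. In all three cases the error is
$$\tilde O\Big(\frac{L\mu^2}{T^2}+\frac{K\mu}{\sqrt{nT}}+\frac{\alpha K\mu}{\sqrt{TS}}+\alpha H\mu\Big).$$

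Alternatively, if $T\ge M$, run $N=\lfloor T/M\rfloor\ge S/2$ steps with $g_t$ equal to the full-gradient anchor. Then $\|e_t\|\le\kappa=4\alpha H$ always. With $\eta=\min\{1/(4L),\mu/(N^{3/2}\kappa)\}$, inequality (16) gives error $O(L\mu^2/S^2+\alpha H\mu)$. If $T<M$, the point $x_0$ meets this bound.

Choose the best guarantee among these two methods and $x_0$. □

## IV. A Matching Lower Bound

Consider any randomized algorithm with $T$ rounds. In each round, each worker is queried for one sample gradient. The points and indices may differ between workers and may depend on all earlier answers. The output $z$ is arbitrary.

We require query points to have rational coordinates. Corollary III.3 holds under this convention, because rounding $x_t$ changes $\nabla_t$ by an arbitrarily small amount.

In the attacks below, a Byzantine worker falsifies only its own oracle answers, using only the instance and its own history. The bound therefore also covers protocols with local computation and arbitrary messages.

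**Theorem IV.1.** *For all values of the parameters there is a dimension $d$ with the following property. For every such algorithm, some instance satisfying (A1)–(A3) and some attack give*
$$f(z)-f(x^*)\ge\frac{\mathcal E}{C\log^C(2nMT)}$$
*with probability at least $1/2$.*

We construct a chain of blocks of hidden signs that must be learned in order. At each point, the sampling noise covers only one block and one further direction. This keeps its norm within a logarithmic factor of its size in one direction. Auxiliary notation is local to this section.

**The objective:** Divide the rounds into phases of length $\tau\le T$, with the last possibly shorter. Set
$$k=\lceil T/\tau\rceil+1,\qquad w=\lceil C_0\log(2nMT)\rceil,\qquad\Delta=\frac1{4k\sqrt{kw}},\qquad\rho=\frac\Delta{\log(2e^2kw)}.$$
With $\omega=\rho\log(2ek)$, we have $\Delta=\rho+\rho\log w+\omega$. We call a quantity *negligible* if it is at most $2^{-w/2}$ times a fixed polynomial in $nMT$. The absolute constant $C_0$ is chosen so that each negligible quantity below is less than $0.01$.

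Split the coordinates into $kw$ pools of size $\lceil16kw2^w/\rho^2\rceil$, indexed by $(j,a)\in[k]\times[w]$. Independently for each pool, choose a uniform standard basis vector $\mathbf e_{j,a}$ from it and a uniform sign $\theta_{j,a}$. Put $v_{j,a}=\theta_{j,a}\mathbf e_{j,a}$.

Let $\psi(u)=0$ for $u\le0$. For $u\ge0$, let $\psi'(u)=y/(y+k)$, where $y=\cosh(u/\rho)-1$. Then $\psi$ is convex and $C^2$, and
$$0\le\psi'\le1,\qquad\rho\psi''\le\psi'+1/k,\qquad u_+-\omega\le\psi(u)\le u_+.$$
The lower bound on $\psi$ follows by integrating $1-\psi'(u)\le\min\{1,2ke^{-u/\rho}\}$. Define
$$h_j(x)=\rho\log\sum_{a=1}^we^{\langle v_{j,a},x\rangle/\rho}-j\Delta,\qquad F_0(x)=2\sqrt{1+\|x\|^2}-4,$$
$$F_j=F_{j-1}+\psi(h_j-F_{j-1}),\qquad F=F_k.$$
These functions satisfy
$$\max\{F_{j-1},h_j-\omega\}\le F_j\le\max\{F_{j-1},h_j\}.\tag{18}$$

Let $q_j=\psi'(h_j-F_{j-1})$. Then $\nabla F_j=(1-q_j)\nabla F_{j-1}+q_j\nabla h_j$, so $\|\nabla F_j\|\le2$. Moreover,
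$$\nabla^2F_j=(1-q_j)\nabla^2F_{j-1}+q_j\nabla^2h_j+\psi''(h_j-F_{j-1})\,(\nabla h_j-\nabla F_{j-1})^{\otimes2}.$$
The last two terms are positive semidefinite, with total norm at most $(10q_j+9/k)/\rho$. By induction, $0\preceq\nabla^2F_j\preceq(10+9j/k)I/\rho$. Thus $F$ is convex and $19/\rho$-smooth.

At the unit vector $-\sum_{j,a}v_{j,a}/\sqrt{kw}$, inequality (18) gives $F\le-1/\sqrt{kw}$. Since $F\ge F_0$, a minimizer exists and has norm at most $2$. Call $z$ *bad* if $\max_a\langle v_{k,a},z\rangle\ge0$. A bad point has $F(z)\ge-2k\Delta$, so
$$F(z)-\min F\ge\frac1{2\sqrt{kw}}.\tag{19}$$

**The samples:** Let $J(x)$ be the largest $j$ such that
$$\max_a|\langle\mathbf e_{j,a},x\rangle|+\rho\log w-j\Delta>F_{j-1}(x),\tag{20}$$
or $1$ if there is none. The left side is at least $h_j(x)$, so $q_j(x)=0$ for $j>J(x)$. Writing $J=J(x)$, we obtain
$$\nabla F(x)=\nabla F_{J-1}(x)+U(x)c(x),\qquad U(x)=[\nabla F_{J-1}(x),\mathbf e_{J,1},\dots,\mathbf e_{J,w}].$$
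Here $c(x)=q_J\big(-1,(\langle\mathbf e_{J,a},\nabla h_J(x)\rangle)_a\big)$. Thus $\|c(x)\|\le\sqrt2$ and $\|U(x)\|\le3$.

For each worker $i$ and each of the countably many query points $x$, draw independent vectors $Z_{i,x,\xi}\sim\mathcal N(0,I_{w+1})$, $\xi\in[M]$, and let $\bar Z_{i,x}$ be their mean. In the *real experiment*, the answer to the query $(x,\xi)$ is
$$\nabla F_{J-1}(x)+U(x)y_{i,x,\xi},\qquad y_{i,x,\xi}=c(x)+\sigma(Z_{i,x,\xi}-\bar Z_{i,x}).$$
The $M$ answers average exactly to $\nabla F(x)$. We will later realize them as gradients of sample functions.

Suppose that worker $i$ has answered $r<M$ distinct indices at $x$, and that their $y$-values sum to $\Sigma$. The $y$-value at a new index has conditional law
$$\mathcal N\Big(\frac{Mc(x)-\Sigma}{M-r},\;\sigma^2\frac{M-r-1}{M-r}I\Big).\tag{21}$$
Repeated queries always receive the same answer.

A query in phase $j$ is *lucky* if $J(x)>j$. It is *hidden* if $J(x)=j$, its index is new, and $r<\tau$. We make a phase *blind* by replacing $c(x)$ with zero in (21) for its hidden queries.

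Suppose that $\tau\le M/2$ and $\sigma>0$. The likelihood ratio of the real law to the blind law for one answer is then
$$\exp(s'Z-s'^2/2),\qquad0\le s'\le s:=3/\sigma,\tag{22}$$
where $s'$ is fixed before the answer and $Z$ is conditionally standard normal under the blind law. Indeed, $s'=M\|c(x)\|/(\sigma\sqrt{(M-r)(M-r-1)})$ for a hidden query, and $s'=0$ otherwise.

**Lemma IV.2.** *Let each phase be real or blind.*

1. *If phase $j$ is blind, or if $\tau=1$, the first lucky query occurs in phase $j$ with probability at most $n\tau2^{1-w}$.*
2. *The probability that no query is lucky and $z$ is not bad is at most $2^{-w}$.*

*Proof.* Let $\mathcal I_j$ consist of the basis vectors of blocks $1,\dots,j$ and the signs of blocks $1,\dots,j-1$. If $J(x)\le j$, then $J(x)$, $\nabla F_{J-1}(x)$ and $U(x)$ can be computed from $\mathcal I_j$. If $J(x)<j$, so can $c(x)$.

Before the first lucky query, no point with $J(x)=j$ is queried ahead of phase $j$. Every new query to such a point in phase $j$ is therefore hidden, and its blind answer does not use $c(x)$. If $\tau=1$, the queries of phase $j$ precede all its answers.

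In either case, the queries through phase $j$, up to and including the first lucky one, agree with those of a simulation that uses only $\mathcal I_j$ and independent randomness. It thus suffices to bound $\Pr(J(x)>j\mid\mathcal I_j)$ for a fixed $x$.

If $\|x\|>4$, then $F_0(x)\ge\|x\|$, and (20) fails for every block. Otherwise, at most $16/\rho^2$ coordinates of $x$ exceed $\rho$ in absolute value. Except with probability $2^{1-w}$, we then have both
$$|\langle\mathbf e_{j',a},x\rangle|\le\rho\ \text{ for all }j'>j\text{ and all }a,\qquad\max_a\langle v_{j,a},x\rangle\ge0.$$
In that case, for $j'>j$, the left side of (20) is at most
$$\rho+\rho\log w-(j+1)\Delta=-j\Delta-\omega\le F_j(x)\le F_{j'-1}(x).$$
Hence $J(x)\le j$. A union bound over the $n\tau$ queries proves part 1.

If no query is lucky, the output agrees with that of a simulation using only $\mathcal I_k$. The simulated output is independent of the $w$ signs of block $k$, which proves part 2. □

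*Proof of Theorem IV.1.* We first make $z$ bad with probability at least $0.8$ in three experiments, each with an admissible number of Byzantine workers on that event.

*(a) No noise.* Take $\tau=1$ and $\sigma=0$, with all workers honest. Lemma IV.2 applies directly.

If $M=1$, the second term of (17) is at most the first. For the other two experiments we may therefore assume $M\ge2$ and take $\tau=\min\{T,\lfloor M/2\rfloor\}$. Then $k\le4S$ and $k\tau\le3T$.

*(b) Noise without attackers.* Take $\sigma=3\sqrt{n\tau}$. Compare the real experiment with the one in which only phase $j$ is blind. By (22), their likelihood ratio has second moment at most $e^{n\tau s^2}=e$ under the latter.

By the Cauchy–Schwarz inequality and Lemma IV.2, the real probability that the first lucky query falls in phase $j$ is at most $(en\tau2^{1-w})^{1/2}$. The sum over phases is negligible, and part 2 of the lemma finishes this case.

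*(c) Noise with attackers.* Let $\beta=\alpha/10$ and $\sigma=24\sqrt{Tw}/\beta$. Before the run, make each worker Byzantine independently with probability $\beta$.

Let $\mathbb P_0$ be the law when all phases are blind. Under $\mathbb P_0$, the output is bad except with negligible probability. Let $\Lambda_{i,t}$ be the product of the ratios (22) for worker $i$ through round $t$, and define
$$W_{i,t}=\frac{1-(1-\beta)\Lambda_{i,t}}\beta.$$
This is a $\mathbb P_0$-martingale starting at $1$. If $W_{i,t}<1/2$, then $\log\Lambda_{i,t}>\log(1+\beta/2)\ge\beta/4$. By the Gaussian martingale maximal inequality, the event $\Omega=\{W_{i,t}\ge1/2\text{ for all }i,t\}$ satisfies
$$\mathbb P_0(\Omega^c)\le ne^{-\beta^2/(32Ts^2)}=ne^{-2w}.$$

A Byzantine worker acts as follows. While all its earlier values of $W$ are at least $1/2$, it draws its next $y$-value from the blind law reweighted in proportion to $(W_{i,t})_+$. Afterwards it uses the blind law.

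We bound the normalizing constant. Suppose that $W_{i,t-1}\ge1/2$, and let $\Gamma$ be the next ratio (22). Since $(1-\beta)\Lambda_{i,t-1}\le1$,
$$(W_{i,t})_-\le\beta^{-1}\Gamma\,\mathbf 1\{\Gamma>1+\beta/2\}.$$
Under the real law, $\log\Gamma\sim\mathcal N(s'^2/2,s'^2)$, and this exceeds $\beta/4$ with probability at most $e^{-w/2}$. The conditional $\mathbb P_0$-mean of $(W_{i,t})_-$ is therefore at most $\varepsilon=e^{-w/2}/\beta$. So the normalizing constant is at most $(1+2\varepsilon)W_{i,t-1}$.

Now average over the independent worker types. On $\Omega$, the attacked experiment has density relative to $\mathbb P_0$ at least
$$\prod_{i=1}^n\Big((1-\beta)\Lambda_{i,T}+\frac{\beta W_{i,T}}{(1+2\varepsilon)^T}\Big)\ge(1+2\varepsilon)^{-nT}.$$
Since $\beta\ge1/(10n)$, the quantity $nT\varepsilon$ is negligible. Hence $z$ is bad with probability at least $0.9$. By Markov's inequality, more than $\alpha n$ workers are Byzantine with probability at most $0.1$.

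*Realization as a finite sum.* In each experiment, choose a finite set $X$ that contains all queries with probability at least $0.99$. This is possible because the query set is countable.

For $x\in X$, put $u_{i,x,\xi}=\sigma U(x)(Z_{i,x,\xi}-\bar Z_{i,x})$. If $\|Z_{i,x,\xi}-\bar Z_{i,x}\|>3\sqrt w$ for some $\xi$, set all $M$ vectors for that pair $(i,x)$ to zero instead. An array is independent of the history before its first use. By Gaussian concentration, this replacement affects the run with probability at most $nTMe^{-w}$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near zero and to $0$ on $[1,\infty)$, with $|\chi'|\le2$. Let $r_0>0$ be less than half the smallest distance between points of $X$. Define
$$\tilde F_i(x,\xi)=F(x)+\sum_{x'\in X}\chi(\|x-x'\|/r_0)\,\langle u_{i,x',\xi},x-x'\rangle.$$
These functions average over $\xi$ to $F$, and their gradients at $x\in X$ are $\nabla F(x)+u_{i,x,\xi}$. Everywhere, their gradients lie within $27\sigma\sqrt w$ of $\nabla F$. By averaging, we can fix the hidden vectors, the arrays and a Byzantine set of size at most $\alpha n$ so that $z$ is bad with probability at least $1/2$.

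*Scaling.* Apply the construction in the variable $2x/\mu$, in which the queries still lie in a countable set. Set $x_0=0$ and
$$f_i(x,\xi)=\frac{b\mu}2\tilde F_i(2x/\mu,\xi),\qquad b=\min\Big\{\frac{L\mu\rho}{38},\frac K{27\sigma\sqrt w}\Big\},$$
where the second entry is infinite if $\sigma=0$. Then (A1) and (A2) hold, and (A3) holds because $f_i=f$. By (19), a bad output has error at least
$$\frac{b\mu}{4\sqrt{kw}}=\tilde\Omega\Big(\min\Big\{\frac{L\mu^2}{k^2},\frac{K\mu}{\sigma\sqrt k}\Big\}\Big).$$
Up to logarithms, experiments (a), (b) and (c) thus give the lower bounds
$$\frac{L\mu^2}{T^2},\qquad\min\Big\{\frac{L\mu^2}{S^2},\frac{K\mu}{\sqrt{nT}}\Big\},\qquad\min\Big\{\frac{L\mu^2}{S^2},\frac{\alpha K\mu}{\sqrt{TS}}\Big\}.$$

*Heterogeneity.* The last term follows from a standard two-instance argument, as in [9]. In one dimension, let $\phi(0)=0$, and let $\phi'(x)$ be $Lx$ clipped to $[-\alpha H/2,\alpha H/2]$. Put $f_\pm(x)=\phi(x\mp\mu)$ and $x_0=0$, and use no sampling noise.

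In the first instance, all workers hold $f_+$. In the second, $\alpha n$ Byzantine workers instead hold $f_++(f_--f_+)/\alpha$, but answer as if they held $f_+$. The objectives are $f_+$ and $f_-$, both instances satisfy (A1)–(A3), and all answers coincide. In one of them, with probability at least $1/2$, the error is at least $\phi(\mu)\ge\frac14\min\{\alpha H\mu,L\mu^2\}$.

The largest of the four lower bounds is $\tilde\Omega(\mathcal E)$. □

## V. Conclusion

For a smooth convex finite sum with bounded gradient noise, the minimax error under Byzantine attack is (17), up to logarithmic factors. Full gradients requested at unpredictable times convert the attackers' bias into variance, and one scalar score per worker bounds that variance over the whole run. This replaces the term $\alpha^2/\gamma^2$ of [1] by $\alpha\sqrt m/\gamma$, down to the unavoidable heterogeneity floor.

The lower bound uses high dimension, private samples, and sample functions with no prescribed smoothness constant. It does not cover models that restrict any of these.
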